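# Asynchronous controller handover for linear positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds are needed to replace a stabilizing controller of a linear positive system by the optimal one when the agents cannot switch simultaneously. The cost is linear, the input constraints may be coupled, and every combination of old and new local gains within a round must be stabilizing. Suppose that the optimal cost is at most $\beta\ge2$ times the immediate state cost, and that the initial controller is suboptimal by a factor of at most $\kappa\ge5$. We prove that the worst-case number of rounds, over systems of all dimensions, is $\Theta(\sqrt\beta\log\kappa)$. A schedule of this length is computed from the optimal cost and one system of linear equations. It relies on partial actuation: with full or zero actuation only, the worst case is $\Theta(\beta\log\kappa)$. With a further factor $\varepsilon^{-1/2}$ and logarithmic factors, still independent of the dimension, the cost of every intermediate controller can be kept below $1+\varepsilon$ times the initial cost in all states.

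## 1 Introduction

This paper determines how quickly an optimal controller for a linear positive system can be put into operation. For the systems considered here, the Bellman equation has a linear solution (Rantzer 2022, Ohlin et al. 2024b). Ohlin et al. (2024a) relate them to Stochastic Shortest Path (SSP) problems. Starting from a known stabilizing policy, they compute better local gains by heuristic search and distributed value iteration. The new gains must then be installed on a running plant. If some agents switch before others, the plant runs under a combination of two controllers, which can be unstable even though both are stabilizing.

We let the handover proceed in rounds, with synchronization only between rounds. The number of rounds is governed by two ratios between the initial heuristic bounds of Ohlin et al. (2024a) and the optimal cost vector $p$. With $s$ the state cost and $\overline h$ the cost of the initial policy, they are given by $p\le\beta s$ and $\overline h\le\kappa p$. For $\beta\ge2$, $\kappa\ge5$, $0<\varepsilon\le1$ and $L=\log(\kappa/\varepsilon)$, we obtain the following bounds.

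| Requirement on intermediate controllers | Sufficient | Necessary in the worst case |
|---|---|---|
| Stabilizing, full or zero actuation | $O(\beta\log\kappa)$ | $\Omega(\beta\log\kappa)$ |
| Stabilizing | $O(\sqrt\beta\log\kappa)$ | $\Omega(\sqrt\beta\log\kappa)$ |
| Cost at most $(1+\varepsilon)\overline h$ | $O\big(L\sqrt{\beta\log(\beta L)/\varepsilon}\big)$ | $\Omega\big(\sqrt{\beta/(\varepsilon\log(2/\varepsilon))}\,\log\kappa\big)$ |

The last lower bound assumes $\varepsilon\beta\ge\log_2(2/\varepsilon)$. Partial actuation is never needed for optimality, and the SSP reformulation discards it. The table shows that it nevertheless gives a quadratic saving in $\beta$ during the handover. The stability question also separates positive systems from SSP, for which two rounds always suffice.

The closest earlier work concerns consistent updates of communication networks, surveyed by Foerster et al. (2019). Transient loops can be avoided by updating routers in the order given by the new routes (François & Bonaventure 2007, Mahajan & Wattenhofer 2013). Proposition 7 below is a weighted version of that idea. Ludwig et al. (2015) show that loop-free updates can require a number of rounds linear in the network size, and our lower bounds use a weighted form of the path reversal familiar from this literature. Hong et al. (2013) avoid congestion by interpolating between traffic allocations. Reitblatt et al. (2012) tag each packet with a version, which is not possible for physical quantities. In these models a loop does not amplify what circulates in it.

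In control theory, Stilwell & Rugh (2000) and Hespanha & Morse (2002) preserve stability while interpolating or switching between whole controllers. Kakade & Langford (2002) use mixtures of policies to guarantee improvement. The ratio $\beta$ governs the convergence of value iteration (Lincoln & Rantzer 2006). Goyal & Grand-Clément (2019) obtain a square-root dependence on the horizon when evaluating reversible policies, and show that first-order methods cannot achieve it in general. Our schedules need no reversibility, but they take $p$ as an input and do not accelerate its computation. To our knowledge, the number of rounds needed for a stable asynchronous handover has not been studied before.

Section 2 states the problem. Section 3 relates it to consistent upper bounds and removes the coupling between agents. The schedules are constructed in Section 4 and the lower bounds are proved in Section 5. Section 6 treats a routing example, and Section 7 concludes.

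### 1.1 Notation

Inequalities, products, powers, minima and maxima of vectors are taken element-wise. An affine map is called nonnegative if its matrix and its constant term are nonnegative. Logarithms are natural unless a base is shown. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Problem setup

We study the problem

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{t=0}^\infty\big[s^\top x(t)+r^\top u(t)\big]\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0\in\mathbb R^n_+,\\
&u(t)\ge0,\quad \mathbf 1^\top u_i(t)\le E_i^\top x(t),\quad i=1,\dots,n.
\end{aligned}\tag{1}
$$

Here $s>0$, $r\ge0$, and $E\ge0$ has rows $E_i^\top$. Agent $i$ selects $u_i\in\mathbb R^{m_i}$, where $m_i=0$ is allowed, and $B_i$ and $r_i$ are the corresponding blocks of $B$ and $r$. The matrix $E$ may be singular.

A *policy* is a tuple $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\alpha_i\in\mathbb R_+^{m_i}$ and $\mathbf 1^\top\alpha_i\le1$. It applies the feedback $u_i=\alpha_iE_i^\top x$, with closed-loop matrix $A_\alpha=A+\sum_iB_i\alpha_iE_i^\top$. It is a *vertex policy* if every $\alpha_i$ is zero or a unit vector.

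**Assumption 1.** $A_\alpha\ge0$ for every policy $\alpha$, and a policy $\hat\alpha$ with Schur stable $A_{\hat\alpha}$ is given.

This assumption is in force throughout. Define the monotone operators

$$
T_\alpha h=s+A^\top h+\sum_iE_i\,\alpha_i^\top(r_i+B_i^\top h),\qquad Th=\min_\alpha T_\alpha h.
$$

Since $E\ge0$, the minimum is attained in all elements by a single vertex policy. A stabilizing policy has cost $h_\alpha^\top x_0$, where $h_\alpha=T_\alpha h_\alpha$. We write $\overline h=h_{\hat\alpha}$.

**Theorem 1** (Ohlin et al. 2024b). *The equation $p=Tp$ has a solution $p\ge0$. For any such solution, the optimal value of (1) is $p^\top x_0$, and it is attained by a vertex policy $\alpha^*$ with $T_{\alpha^*}p=p$.*

Fix such an $\alpha^*$, and numbers $\beta\ge2$ and $\kappa\ge5$ with

$$
s\le p\le\beta s,\qquad p\le\overline h\le\kappa p.\tag{2}
$$

### 2.1 Asynchronous handover

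**Definition 1.** A *schedule* with $R$ rounds is a sequence of policies $\hat\alpha=\alpha^0,\alpha^1,\dots,\alpha^R=\alpha^*$. A *hybrid* of round $k$ is a policy $\alpha$ with $\alpha_i\in\{\alpha_i^{k-1},\alpha_i^k\}$ for all $i$. An *execution* applies at each time $t$ a hybrid of some round $k(t)$, where $k(t)$ is nondecreasing. For $\gamma\ge1$, the schedule is

1. *stable* if every hybrid is stabilizing,
2. *$\gamma$-safe* if it is stable and $h_\alpha\le\gamma\overline h$ for every hybrid $\alpha$,
3. *strongly $\gamma$-safe* if every execution has cost at most $\gamma\overline h^\top x_0$ for all $x_0\ge0$.

Constant executions are allowed and $s>0$, so each property implies the one before it.

**Example 1.** Let $E=I$, $s=\mathbf 1$, $r=0$, $m_1=m_2=1$ and

$$
A=\begin{bmatrix}0.9&2\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}-0.9&-2\\1&0\end{bmatrix}.
$$

The policy $\hat\alpha=(0,0)$ has $\overline h=(10,21)$, while $\alpha^*=(1,1)$ has $p=(2,1)$. Under the hybrid $(1,0)$, the spectral radius is $\sqrt2$. The two agents therefore cannot complete the handover in one round.

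## 3 Certificates and reformulation

### 3.1 Consistent upper bounds

A vector $h\ge0$ is a *certificate* for a round if $T_\alpha h\le h$ for all hybrids $\alpha$ of that round. The following is a standard property of families with independent choices (compare Blondel & Nesterov 2009). We include a proof that covers coupled constraints.

**Lemma 2.** *A schedule is stable if and only if every round has a certificate. It is $\gamma$-safe if and only if every round has a certificate $h\le\gamma\overline h$.*

**Proof.** If $h\ge0$ and $T_\alpha h\le h$, then $0\le A_\alpha^\top h\le h-s$. Hence $\alpha$ is stabilizing, and iterating $T_\alpha$ gives $h_\alpha\le h$.

Conversely, suppose that all hybrids of a round are stabilizing, and let $\alpha$ maximize $\mathbf 1^\top h_\alpha$ among them. Some hybrid $\alpha'$ maximizes $T_{\alpha'}h_\alpha$ in all elements. Then $T_{\alpha'}h_\alpha\ge h_\alpha$, and iteration gives $h_{\alpha'}\ge T_{\alpha'}h_\alpha\ge h_\alpha$. The choice of $\alpha$ forces equality, so $h_\alpha$ is a certificate. ∎

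The consistent upper bounds form the set $\mathcal H=\{h\ge0:h\ge Th\}$. It is the union of the convex sets $\mathcal H_\alpha=\{h\ge0:h\ge T_\alpha h\}$. For uncoupled constraints, a handover amounts to a polygonal path in this set.

**Proposition 3.** *Let $E$ be diagonal. A stable schedule with $R$ rounds exists if and only if there are $h^1,\dots,h^R$ with $h^1\in\mathcal H_{\hat\alpha}$, $h^R\in\mathcal H_{\alpha^*}$, and all segments $[h^k,h^{k+1}]$ contained in $\mathcal H$.*

**Proof.** Certificates for rounds $k$ and $k+1$ both lie in $\mathcal H_{\alpha^k}$, which proves necessity.

For sufficiency, note that $(T_\alpha h-h)_i$ depends on $\alpha$ only through $\alpha_i$, and is affine in each of $\alpha_i$ and $h$. By the minimax theorem, some $\alpha_i^k$ makes it nonpositive on the whole segment $[h^k,h^{k+1}]$. With these policies, $h^k$ certifies round $k$. ∎

### 3.2 Substochastic systems

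Under the condition used by Ohlin et al. (2024a) to obtain a finite SSP, stability is easy to preserve.

**Proposition 4.** *If every $A_\alpha$ is column substochastic, then $\hat\alpha,\ (\hat\alpha+\alpha^*)/2,\ \alpha^*$ is a stable schedule.*

**Proof.** A hybrid of the first round has closed-loop matrix $M=(A_{\hat\alpha}+A_\alpha)/2$ for some policy $\alpha$. Choose $j$ with $\|A_{\hat\alpha}^j\|_1<1$. Then $M^j$ is the average of $2^j$ products of norm at most one, and one of them is $A_{\hat\alpha}^j$. Thus $\|M^j\|_1<1$. The second round is symmetric. ∎

### 3.3 Reformulation

In the general case, we first separate the contributions of the agents. Let $b_i$ be the element-wise maximum of $0$ and the columns of $-B_i$, and put $A_+=A-\sum_ib_iE_i^\top$. Row $l$ of $A_+$ is row $l$ of $A_\alpha$ for a policy that minimizes every $(B_i\alpha_i)_l$. Hence $A_+\ge0$, and

$$
T_\alpha h=s+A_+^\top h+E^\top y^\alpha(h),\qquad y_i^\alpha(h)=r_i^\top\alpha_i+(B_i\alpha_i+b_i)^\top h,\tag{3}
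$$

where $y^\alpha$ is a nonnegative affine map. This is the positive bilinear form in Li & Bertsekas (2025, Example 2.1).

Let $\alpha'$ be a vertex policy minimizing every $y_i^\alpha(\overline h)$. Agents with $E_i=0$ have no effect and are ignored. For the others, $\alpha_i^*$ minimizes $y_i^\alpha(p)$. Thus $\overline y=y^{\alpha'}(\overline h)$ and $y^*=y^{\alpha^*}(p)$ satisfy

$$
y^*\le y^{\alpha'}(p)\le\overline y\le y^{\alpha^*}(\overline h)\le\kappa y^*.\tag{4}
$$

If $y_i^*=0$, then $y_i^{\alpha'}$ and $y_i^{\alpha^*}$ each vanish at a positive vector, and hence identically. Such an agent may switch from $\alpha'_i$ to $\alpha_i^*$ in any round, and its coordinate is also dropped.

There remain $N\le2n$ *nodes*, one for each state and one for each remaining agent. For $W=(W^x,W^y)\in\mathbb R_+^N$, representing the excess cost over $(p,y^*)$, define

$$
f(W)=\begin{bmatrix}A_+^\top W^x+E^\top W^y\\ y^{\alpha'}(p+W^x)-y^*\end{bmatrix},\qquad
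g(W)=\begin{bmatrix}A_+^\top W^x+E^\top W^y\\ y^{\alpha^*}(p+W^x)-y^*\end{bmatrix}.
$$

Both maps are nonnegative and affine, and $g$ is linear. From here on, fix $0<\varepsilon\le1$ and put

$$
\delta=\frac1{4\beta},\qquad\Lambda=\frac{6\kappa}\varepsilon.
$$

**Lemma 5.** *There are positive vectors $U,V$ with $p+U^x=(1+\varepsilon/3)\overline h$ and*

$$
V\le U\le\Lambda V,\qquad f(U)\le U-\delta V,\qquad g(V)\le(1-\delta)V.\tag{5}
$$

**Proof.** Let $c=1/(2\beta)$ and set

$$
U_0=(\overline h-p,\ \overline y-y^*),\qquad Z=(\overline h,\ \overline y+cy^*),
$$

$$
U=U_0+\tfrac\varepsilon3Z,\qquad V=\tfrac\varepsilon3\big(p,\ (1+c)y^*\big).
$$

The inequalities $V\le U\le\Lambda V$ follow from (2) and (4).

Since $T_{\alpha'}\overline h\le\overline h$, we have $f(U_0)\le U_0$. Moreover $E^\top y^*\le p$ and $s\ge2cp$, so the linear part of $f$ maps $Z$ to at most

$$
(\overline h-s+cp,\ \overline y)\le Z-c(p,y^*).
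$$

Hence $f(U)\le U-\frac\varepsilon3c(p,y^*)$. The same calculation with $(p,y^*)$ in place of $(\overline h,\overline y)$ gives $g(V)\le V-\frac\varepsilon3c(p,y^*)$. Finally, $\frac\varepsilon3c(p,y^*)\ge\frac c2V=\delta V$. ∎

For $\theta\in[0,1]^N$, write $f_\theta=(1-\theta)f+\theta g$. A *ramp* of length $R$ is a sequence $\mathbf 0=\theta^0,\dots,\theta^R=\mathbf 1$ in $[0,1]^N$. It defines a schedule with $R+1$ rounds. A preliminary round leads from $\hat\alpha$ to $\alpha'$. In round $k=1,\dots,R$, agent $i$ moves to $(1-\theta_i^k)\alpha_i'+\theta_i^k\alpha_i^*$. The entries of $\theta$ at state nodes have no effect, since $f$ and $g$ agree there.

**Lemma 6.** *Consider a ramp, and let $\Gamma\ge1$ and $\gamma=(1+\varepsilon/3)\Gamma$.*

*(a) Suppose that vectors $0\le W^k\le\Gamma U$ satisfy*

$$
W^k\ge\max\{f_{\theta^{k-1}}(W^k),\,f_{\theta^k}(W^k)\},\qquad k=1,\dots,R.\tag{6}
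$$

*Then the schedule is $\gamma$-safe. If $W^1\ge\dots\ge W^R$, it is strongly $\gamma$-safe.*

*(b) Consider the nonnegative solutions, on finite intervals $t_0\le t<t_1$, of*

$$
\big(W^x(t),W^y(t)\big)=f_{\theta(t)}\big(W^x(t+1),W^y(t)\big),\qquad W^x(t_1)=0,\tag{7}
$$

*where $\theta_v(t)\in\{\theta_v^{k(t)-1},\theta_v^{k(t)}\}$ and $k(t)$ is nondecreasing. If all of them satisfy $W^x(t)\le\Gamma U^x$, then the schedule is strongly $\gamma$-safe.*

**Proof.** Note that $p+\Gamma U^x\le\gamma\overline h$. Every hybrid $\alpha$ of the preliminary round satisfies $T_\alpha\overline h\le\overline h$, so $\gamma\overline h$ certifies that round. By (3), condition (6) makes $h^k=p+(W^k)^x$ a certificate for round $k$. This proves the first claim.

Given an execution $\alpha(t)$, set $h(t_1)=p$ and $h(t)=T_{\alpha(t)}h(t+1)$. The cost incurred before time $t_1$ is at most $h(0)^\top x_0$. The preliminary round preserves the bound $h(t)\le\gamma\overline h$, so it suffices to prove this bound at times after that round.

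In case (a), with nonincreasing $W^k$, backward induction gives $h(t)\le h^{k(t)}$. In case (b), the vectors $W^x(t)=h(t)-p$ and $W^y(t)=y^{\alpha(t)}(h(t+1))-y^*$ form a nonnegative solution of (7). Letting $t_1\to\infty$ completes the proof. ∎

## 4 Handover schedules

### 4.1 Full actuation

The simplest schedule switches the agents in order of decreasing ratio $U_v/V_v$.

**Proposition 7.** *There is a strongly $(1+\varepsilon)$-safe schedule with at most $2+4\beta\log\Lambda$ rounds in which all policies after $\hat\alpha$ are vertex policies.*

**Proof.** Let $\Lambda_k=\Lambda(1-\delta)^k$, and let $R\le1+4\beta\log\Lambda$ be the first index with $\Lambda_R<1$. Set $\theta_v^k=1$ if $\Lambda_kV_v<U_v$, and $\theta_v^k=0$ otherwise. This is a nondecreasing ramp. Put $W^k=\min\{U,\Lambda_{k-1}V\}$.

If $\theta_v^{k-1}=0$, then $W_v^k=U_v\ge f_v(W^k)$. If $\theta_v^k=1$, then $g_v(W^k)\le\Lambda_kV_v\le W_v^k$. Thus (6) holds, and Lemma 6(a) applies with $\Gamma=1$. ∎

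### 4.2 Partial actuation

The schedule above moves a threshold by the relative amount $\delta$ in each round. To move faster, we use weighted sums of powers of the excess costs, in the spirit of diagonal Lyapunov functions for positive systems (Rantzer 2015). In such a sum, an agent whose mixing ratio lags by $\eta$ causes an error of order $\eta^2$ only. This permits steps of order $\sqrt\delta$.

Fix $q\ge2$ and define positive numbers $\tau,\mu,\eta$ by

$$
\tau=\delta/\Lambda,\qquad\mu=\Lambda^{-q},\qquad3\eta^2=1-(1-\delta)^{q-1}.
$$

Let

$$
\xi_0=0,\qquad\xi_k=\xi_{k-1}+\frac\eta2\max\{\sqrt\mu,\ \xi_{k-1},\ \xi_{k-1}^2\},\qquad\omega_k=\xi_k^2,
$$

and let $R$ be the first index with $\xi_R\ge1/\eta$. For a parameter $\lambda>0$, define the scalar ramp

$$
\vartheta_k(\lambda)=\frac{\lambda\omega_k}{1+\lambda\omega_k}\quad(0\le k<R),\qquad\vartheta_R(\lambda)=1.\tag{8}
$$

**Lemma 8.** *The length satisfies $R\le\frac3\eta\big(\frac q2\log_2\Lambda+4\big)$. For $1\le k\le R$, $\lambda>0$, $\theta\in\{\vartheta_{k-1}(\lambda),\vartheta_k(\lambda)\}$ and $a,b\ge0$,*

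$$
\big[1+\lambda\omega_k-\eta^2(1+\lambda)(\mu+\omega_k)\big]\big((1-\theta)a+\theta b\big)^q\le a^q+\lambda\omega_kb^q.\tag{9}
$$

**Proof.** The sequence $\xi_k$ reaches $\sqrt\mu$ within $\lceil2/\eta\rceil\le3/\eta$ steps. Each of the $\lceil\frac q2\log_2\Lambda\rceil$ doublings needed to reach $1$ takes at most as many. For $1\le2^j<1/\eta$, passing from $2^j$ to $2^{j+1}$ takes at most $\lceil2^{1-j}/\eta\rceil\le3\cdot2^{-j}/\eta$ steps. Summing gives the bound on $R$.

Write $w=\lambda\omega_k$ and $o=(1-\theta)a+\theta b$. Suppose first that $\theta=z/(1+z)$ with $z\ge0$. Convexity and the Cauchy–Schwarz inequality give

$$
(1+z)^2o^q\le\big(a^{q/2}+zb^{q/2}\big)^2\le(1+z^2/w)(a^q+wb^q).
$$

This is the usual $\chi^2$ change-of-measure bound, and it rearranges to

$$
(1+w-D)\,o^q\le a^q+wb^q,\qquad D=\frac{(w-z)^2}{w+z^2}.
$$

For $\theta=1$, the same inequality holds with $D=1$. It remains to show that $D\le\eta^2(1+\lambda)(\mu+\omega_k)$.

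If $z=w$, then $D=0$. If $\theta=1$, then $k=R$ and $D=1\le\eta^2\omega_R$. Otherwise $z=\lambda\omega_{k-1}$, and

$$
(\omega_k-\omega_{k-1})^2\le4\omega_k(\xi_k-\xi_{k-1})^2=\eta^2\omega_k\max\{\mu,\omega_{k-1},\omega_{k-1}^2\}.
$$

When $\omega_{k-1}\le1$, this gives $D\le(w-z)^2/w\le\eta^2\lambda(\mu+\omega_k)$. When $\omega_{k-1}>1$, it gives $D\le(w-z)^2/z^2\le\eta^2\omega_k$. ∎

We also need to follow $q$th powers through the dynamics.

**Lemma 9.** *Define nonnegative $\varphi$, $F$ and $G$ by*

$$
\varphi+FZ=\frac{f(U)^{q-1}f(U^{1-q}Z)}{1-\tau},\qquad GZ=\frac{g(V)^{q-1}g(V^{1-q}Z)}{1-\tau}.
$$

*Then, for all $W\ge0$,*

$$
f(W)^q\le(1-\tau)(\varphi+FW^q),\qquad g(W)^q\le(1-\tau)GW^q,\tag{10}
$$

*and*

$$
\varphi+FU^q\le U^q-3\eta^2V^q,\qquad GV^q\le V^q-3\eta^2V^q.\tag{11}
$$

**Proof.** Inequalities (10) are Hölder's inequality in each row. By (5), $f(U)\le U-\delta V\le(1-\tau)U$, so

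$$
\varphi+FU^q=\frac{f(U)^q}{1-\tau}\le U(U-\delta V)^{q-1}.
$$

Convexity and $U\ge V$ give

$$
U^{q-1}-(U-\delta V)^{q-1}\ge V^{q-1}-(V-\delta V)^{q-1}=3\eta^2V^{q-1}.
$$

This proves the first part of (11). Since $\tau\le\delta$, we also have $GV^q\le(1-\delta)^{q-1}V^q$, which is the second. ∎

### 4.3 An explicit schedule

Every node follows (8) with its own parameter $\lambda_v$. These parameters are obtained from the linear equations

$$
\begin{aligned}
d&=U^{-q}+F^\top d+\eta^2\mu(d+e),\\
e&=G^\top e+\eta^2(d+e).
\end{aligned}\tag{12}
$$

**Theorem 10.** *Equations (12) have a unique solution, and it is positive. The ramp $\theta_v^k=\vartheta_k(e_v/d_v)$ defines a strongly $\gamma$-safe schedule with*

$$
\gamma=(1+\varepsilon/3)\,(48n\beta\kappa/\varepsilon)^{1/q}.
$$

**Proof.** Equations (12) read $(I-\mathcal M)^\top(d,e)=(U^{-q},0)$, where

$$
\mathcal M=\begin{bmatrix}F+\eta^2\mu I&\eta^2I\\\eta^2\mu I&G+\eta^2I\end{bmatrix}\ge0.
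$$

From (11) and $\mu U^q\le V^q$,

$$
(I-\mathcal M)\begin{bmatrix}U^q\\V^q\end{bmatrix}\ge\begin{bmatrix}\varphi+\eta^2V^q\\\eta^2V^q\end{bmatrix}>0.\tag{13}
$$

Hence $\mathcal M$ is Schur stable, and (12) has a unique solution, which is nonnegative. It satisfies $d\ge U^{-q}>0$ and $e\ge\eta^2d>0$. Multiplying (13) by $(d,e)^\top$ gives $d^\top\varphi\le N$.

Define the weights

$$
\pi_k=d+\omega_ke-\eta^2(\mu+\omega_k)(d+e)=U^{-q}+F^\top d+\omega_kG^\top e.
$$

They are nondecreasing in $k$ and at least $U^{-q}$. Let $\theta_v\in\{\theta_v^{k-1},\theta_v^k\}$ for every $v$. Apply (9) with $\lambda=e_v/d_v$, $a=f_v(W)$ and $b=g_v(W)$, multiply by $d_v$ and sum over $v$. Together with (10), this yields

$$
\pi_k^\top f_\theta(W)^q\le d^\top f(W)^q+\omega_ke^\top g(W)^q\le(1-\tau)\big(N+\pi_k^\top W^q\big).\tag{14}
$$

Take a solution of (7), and let $\Psi(t)=(\pi_{k(t)}^x)^\top W^x(t)^q$, with $\Psi(t_1)=0$. Insert $W=(W^x(t+1),W^y(t))$ in (14). The agent nodes contribute at least as much to the left side as to the right, so their terms can be removed. Since $k(t)$ is nondecreasing,

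$$
\Psi(t)\le(1-\tau)\big(N+\Psi(t+1)\big).
$$

Therefore $\Psi(t)\le N/\tau\le48n\beta\kappa/\varepsilon$. As $\pi_k\ge U^{-q}$, Lemma 6(b) applies with $\Gamma=(48n\beta\kappa/\varepsilon)^{1/q}$. ∎

**Remark 1.** Since $\mathcal M$ is Schur stable, (12) can be solved by fixed-point iteration, with communication only along the nonzero entries of $F$ and $G$. During the ramp, an agent needs the common sequence $\omega_k$, its two gains, and one number of its own.

### 4.4 Cost bounds independent of the dimension

The length of the ramp does not depend on $n$. The cost bound in Theorem 10 does, because (14) is a sum over nodes. Summing over rounds instead removes this dependence.

**Theorem 11.** *With $R$ as in Lemma 8, some ramp of length $R$ defines a $\gamma$-safe schedule with $\gamma=(1+\varepsilon/3)R^{1/q}$.*

**Proof.** Let $\mathcal C$ be the compact convex set of nonnegative sequences $W=(W^1,\dots,W^R)$ with

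$$
\sum_k(W^k)^q\le RU^q,\qquad\sum_k\omega_k(W^k)^q\le RV^q.
$$

For $W\in\mathcal C$, let $\Phi(W)$ consist of those $\widetilde W\in\mathcal C$ for which some ramp satisfies

$$
\widetilde W^k\ge\max\{f_{\theta^{k-1}}(W^k),f_{\theta^k}(W^k)\},\qquad k=1,\dots,R.
$$

These are linear inequalities in $(\theta,\widetilde W)$, so $\Phi(W)$ is convex. The graph of $\Phi$ is closed because the set of ramps is compact. If every $\Phi(W)$ is nonempty, Kakutani's fixed-point theorem provides $W\in\Phi(W)$. This sequence satisfies (6) and $W^k\le R^{1/q}U$, so Lemma 6(a) proves the theorem.

Nonemptiness can be checked one node at a time. Fix $v$, and write $a_k=f_v(W^k)$ and $b_k=g_v(W^k)$. By (10) and (11),

$$
\sum_ka_k^q\le R(U_v^q-2\eta^2V_v^q),\qquad\sum_k\omega_kb_k^q\le R(V_v^q-2\eta^2V_v^q).
$$

Let $o_k(\lambda)$ be the maximum of $(1-\theta)a_k+\theta b_k$ over $\theta\in\{\vartheta_{k-1}(\lambda),\vartheta_k(\lambda)\}$, and define the continuous functions

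$$
X(\lambda)=\frac{\sum_ko_k(\lambda)^q}{RU_v^q},\qquad Y(\lambda)=\frac{\sum_k\omega_ko_k(\lambda)^q}{RV_v^q}.
$$

We need a $\lambda$ for which both are at most one. Summing (9) over $k$ and using $\mu U_v^q\le V_v^q$ gives

$$
\big[(U_v/V_v)^q-\eta^2(1+\lambda)\big](X-1)+\big[\lambda-\eta^2(1+\lambda)\big](Y-1)\le0.\tag{15}
$$

Recall that $\eta^2<1/3$. The second bracket vanishes at $\lambda_0=\eta^2/(1-\eta^2)<1$ and is positive above it. The first vanishes at $\lambda_1=\eta^{-2}(U_v/V_v)^q-1>1$ and is positive below it.

By (15), $X(\lambda_0)\le1$ and $Y(\lambda_1)\le1$, and the closed sets $\{X\le1\}$ and $\{Y\le1\}$ cover $[\lambda_0,\lambda_1]$. Since the interval is connected, the two sets intersect. ∎

**Corollary 1.** *Let Assumption 1 and (2) hold, let $0<\varepsilon\le1$, and put $L=\log(\kappa/\varepsilon)$. There are schedules that are*

*(i) stable, with at most $11\sqrt\beta\log_2(96\kappa)$ rounds,*

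*(ii) $(1+\varepsilon)$-safe, with $O\big(L\sqrt{\beta\log(\beta L)/\varepsilon}\big)$ rounds,*

*(iii) strongly $(1+\varepsilon)$-safe, with $O\big(L\sqrt{\beta\log(n\beta\kappa/\varepsilon)/\varepsilon}\big)$ rounds.*

**Proof.** For (i), use Theorem 10 with $q=2$ and $\varepsilon=1$. Then $\eta^2=1/(12\beta)$, and Lemma 8 gives $R\le3\sqrt{12\beta}\log_2(96\kappa)$. The stated bound covers $R+1$.

For $2\le q\le8\beta$, we have $3\eta^2\ge1-\exp(-q\delta/2)\ge q\delta/4$. Thus $R=O(L\sqrt{q\beta})$, and in particular $R\le C\beta L$ for an absolute constant $C\ge1$.

Put $Q=C\beta L$ for (ii) and $Q=48n\beta\kappa/\varepsilon$ for (iii), and choose

$$
q=\frac{\log Q}{\log(1+\varepsilon/3)}=O(\varepsilon^{-1}\log Q).
$$

Then $q\ge2$. If $q\le8\beta$, Theorem 11 or Theorem 10, respectively, gives $\gamma\le(1+\varepsilon/3)^2\le1+\varepsilon$ with $O(L\sqrt{q\beta})$ rounds. If $q>8\beta$, Proposition 7 uses $O(\beta L)=O(L\sqrt{q\beta})$ rounds. ∎

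## 5 Lower bounds

The lower bounds come from reversing the flow along a chain with states $0,\dots,J+1$. After scaling, its certificates are positive vectors $z$ satisfying

$$
z_i\ge(1-\alpha_i)z_{i-1}+\alpha_i(1+\nu)z_{i+1},\qquad i=1,\dots,J,\tag{16}
$$

where $\alpha_i\in[0,1]$ and $\nu>0$. Define the *peak* $P(z)$ as the largest $j$ with $z_0\le\dots\le z_j$. By (16), $z_i<z_{i-1}$ implies $z_{i+1}<z_i$, so $z$ decreases strictly after its peak. The next lemma limits how far the peak can move between two rounds.

**Lemma 12.** *Let $z,z'>0$ satisfy (16) with the same $\alpha$. Suppose that $z_0\ge(1-\zeta)\max_iz_i$ for some $0<\zeta\le1$, and put $\ell=\log_2(2/\zeta)$. Then*

$$
P(z)-P(z')\le3+\ell+4\sqrt{\zeta\ell/\nu}.
$$

*If all $\alpha_i\in\{0,1\}$, then $P(z)-P(z')\le1$.*

**Proof.** Write $i_0=P(z')$ and $i_1=P(z)$, and assume $i_1\ge i_0+2$. Scale the vectors so that $z_{i_1}=z'_{i_0}=1$. For $i_0\le i<i_1$, put

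$$
\Delta_i=z_{i+1}-z_i\ge0,\qquad\Delta_i'=z_i'-z_{i+1}'>0,\qquad\chi_i=\Delta_i/\Delta_i'.
$$

Then $\sum\Delta_i\le\zeta$ and $\sum\Delta_i'\le1$. For $i_0<i<i_1$, condition (16) reads

$$
(1-\alpha_i)\Delta_{i-1}\ge\alpha_i(\Delta_i+\nu z_{i+1}),\qquad\alpha_i(\Delta_i'-\nu z_{i+1}')\ge(1-\alpha_i)\Delta_{i-1}'.
$$

These inequalities force $0<\alpha_i<1$, which proves the last claim. Eliminating $\alpha_i$ gives

$$
(\chi_{i-1}-\chi_i)\Delta_i'\ge\nu\,(z_{i+1}+\chi_{i-1}z_{i+1}').\tag{17}
$$

In particular, $\chi_i$ is decreasing. Hence $1-z_{i+1}=\sum_{j>i}\chi_j\Delta_j'\le\chi_{i-1}z_{i+1}'$, and the right side of (17) is at least $\nu$.

We count the indices $i_0<i<i_1$ in three groups. By the Cauchy–Schwarz inequality, if nonnegative numbers satisfy $a_ib_i\ge c>0$ on a set of indices, that set has at most $(\sum a_i\sum b_i/c)^{1/2}$ elements.

1. Suppose $\chi_{i-1}\le\zeta$. The differences $\chi_{i-1}-\chi_i$ sum to at most $\zeta$, so there are at most $\sqrt{\zeta/\nu}$ such indices.

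2. Suppose $\chi_i\ge2$. Then $1-z_{i+1}'=\sum_{j\le i}\Delta_j/\chi_j\le1/2$. Dividing (17) by $\chi_{i-1}$ gives $(\chi_i^{-1}-\chi_{i-1}^{-1})\Delta_i\ge\nu/2$. The first factors sum to at most $1/2$, so there are at most $\sqrt{\zeta/\nu}$ such indices.

3. Suppose $\zeta\le\chi_i<\chi_{i-1}\le2$. At most $\ell$ of these indices have $\chi_{i-1}>2\chi_i$. The others satisfy
$$\Delta_i\log(\chi_{i-1}/\chi_i)\ge\Delta_i(\chi_{i-1}-\chi_i)/\chi_{i-1}\ge\nu/2.$$
The logarithms sum to at most $\ell$, so there are at most $\sqrt{2\zeta\ell/\nu}$ of them.

At most two indices remain, where $\chi$ crosses $2$ or $\zeta$. Adding the counts bounds $i_1-i_0-1$ as required. ∎

**Theorem 13.** *For all $\beta\ge2$ and $\kappa\ge5$, there is a problem (1) with $E=I$ and $n=O(\beta\log\kappa)$, satisfying Assumption 1 and (2), with the following properties.*

*(i) Every stable schedule has at least $\frac1{77}\sqrt\beta\log\kappa$ rounds.*

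*(ii) Every stable schedule of vertex policies has at least $\frac1{11}\beta\log\kappa$ rounds.*

*(iii) If $0<\varepsilon\le1$ and $\varepsilon\beta\ge\log_2(2/\varepsilon)$, every $(1+\varepsilon)$-safe schedule has at least $\frac1{88}\sqrt{\beta/(\varepsilon\log_2(2/\varepsilon))}\,\log\kappa$ rounds.*

**Proof.** Put

$$
\rho=1-\frac1\beta,\qquad\sigma=\frac{\beta+1}{\beta-1},\qquad\psi=\frac{\beta-1}2,\qquad J=\left\lfloor\frac{\log(2\kappa/3)}{\log\sigma}\right\rfloor.
$$

Since $\sigma\le3$ and $2/\beta\le\log\sigma\le4/\beta$, we have $J\ge1$ and $\frac1{11}\beta\log\kappa\le J\le\beta\log\kappa$.

Take states $0,\dots,J+1$, with $s=\mathbf 1$ and $r=0$. The two end states have no inputs and retain the fraction $\rho$ of their content. An interior state $i$ has one input $0\le u_i\le x_i$. It sends $\sigma(x_i-u_i)$ to state $i-1$ and $\rho u_i$ to state $i+1$. Thus

$$
(T_\alpha h)_i=1+(1-\alpha_i)\sigma h_{i-1}+\alpha_i\rho h_{i+1},\qquad1\le i\le J.
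$$

The Bellman equation is solved by $p=\beta\mathbf 1$, with unique minimizer $\alpha^*=\mathbf 1$. The policy $\hat\alpha=\mathbf 0$ is stabilizing. Since $1+\psi=\sigma\psi$, its cost satisfies $\overline h_i+\psi=\sigma^i(\beta+\psi)$ for $i\le J$, and $\overline h_{J+1}=\beta$. Hence $\overline h\le\frac32\sigma^Jp\le\kappa p$.

If $h\ge0$ and $T_\alpha h\le h$, then

$$
z_i=\frac{h_i+\psi}{\sigma^i(\beta+\psi)}
$$

satisfies (16) with $\nu=\sigma\rho-1=1/\beta$. Moreover $z_0\ge1$, and $h\le\gamma\overline h$ implies $z\le\gamma\mathbf 1$.

Given a stable schedule with $R$ rounds, let $z^1,\dots,z^R$ be the scaled certificates from Lemma 2. The first satisfies (16) with $\alpha=\mathbf 0$, so $P(z^1)\ge J$. The last satisfies it with $\alpha=\mathbf 1$, so $P(z^R)\le1$. Both $z^k$ and $z^{k+1}$ satisfy it with $\alpha^k$. If Lemma 12 bounds each drop of the peak by $D\ge1$, then $(R-1)D\ge J-1$, and so $R\ge J/D$.

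For (i), take $\zeta=1$ and $D=4+4\sqrt\beta\le7\sqrt\beta$. For (ii), take $D=1$. For (iii), the certificates can be chosen with $z_0^k\ge1$ and $z^k\le(1+\varepsilon)\mathbf 1$, so $\zeta=\varepsilon$ is permitted. Since $1\le\ell\le\varepsilon\beta$, we may take $D=8\sqrt{\varepsilon\beta\ell}$. ∎

## 6 Routing example

The chain in Theorem 13 amplifies the state, as it must by Proposition 4. Once the cost is constrained, the square root is also needed for ordinary routing.

**Example 2.** Take the same chain with $J\ge2$, but let interior states forward their content with gain one in both directions. Let state $0$ retain the fraction $1-1/(2J)$ of its content, and let state $J+1$ retain nothing. All closed loops are column substochastic, so this is an SSP.

We have $p_0=2J$ and $p_i=J+2-i$ for $i\ge1$. The leftward policy has $\overline h_i=2J+i$ for $i\le J$. Thus (2) holds with $\beta=2J$ and $\kappa=3J$. A certificate $h\le\gamma\overline h$ is at most $3\gamma J$ in every element, so it satisfies (16) with $\nu=1/(3\gamma J)$. The argument of Theorem 13 and the earlier upper bounds give three different answers.

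- A stable handover through vertex policies needs at least $J$ rounds.
- With partial actuation, two rounds suffice for stability.
- A $\gamma$-safe handover needs at least $J/(4+4\sqrt{3\gamma J})$ rounds. For $\gamma=2$, Corollary 1(iii) achieves strong safety in $O(\sqrt J\log^{3/2}J)$ rounds.

## 7 Conclusion

In the worst case, a stable asynchronous handover to the optimal controller of (1) takes $\Theta(\sqrt\beta\log\kappa)$ rounds, compared with $\Theta(\beta\log\kappa)$ for vertex policies. The upper bound is explicit, is independent of the dimension, and allows coupled constraints and unstable plants.

For a prescribed cost tolerance, the upper and lower bounds still differ by logarithmic factors. The dimension-free cost bound of Theorem 11 is an existence result, and it concerns each round separately. It remains open whether the same bound holds over entire executions, where our estimate depends logarithmically on $n$.

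## References

Blondel, V. D. & Nesterov, Y. (2009). Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM Journal on Matrix Analysis and Applications* 31(3).

Foerster, K.-T., Schmid, S. & Vissicchio, S. (2019). Survey of consistent software-defined network updates. *IEEE Communications Surveys & Tutorials* 21(2).

François, P. & Bonaventure, O. (2007). Avoiding transient loops during the convergence of link-state routing protocols. *IEEE/ACM Transactions on Networking* 15(6).

Goyal, V. & Grand-Clément, J. (2019). A first-order approach to accelerated value iteration. arXiv:1905.09963.

Hespanha, J. P. & Morse, A. S. (2002). Switching between stabilizing controllers. *Automatica* 38(11).

Hong, C.-Y. et al. (2013). Achieving high utilization with software-driven WAN. *Proc. ACM SIGCOMM*.

Kakade, S. & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proc. ICML*.

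Li, Y. & Bertsekas, D. (2025). Semilinear dynamic programming: Analysis, algorithms, and certainty equivalence properties. arXiv:2501.04668.

Lincoln, B. & Rantzer, A. (2006). Relaxing dynamic programming. *IEEE Transactions on Automatic Control* 51(8).

Ludwig, A., Marcinkowski, J. & Schmid, S. (2015). Scheduling loop-free network updates: It's good to relax! *Proc. ACM PODC*.

Mahajan, R. & Wattenhofer, R. (2013). On consistent updates in software defined networks. *Proc. ACM HotNets*.

Ohlin, D., Rantzer, A. & Tegling, E. (2024a). Heuristic search for linear positive systems. arXiv:2410.17220.

Ohlin, D., Tegling, E. & Rantzer, A. (2024b). Optimal control of linear cost networks. *European Journal of Control*.

Rantzer, A. (2015). Scalable control of positive systems. *European Journal of Control* 24.

Rantzer, A. (2022). Explicit solution to Bellman equation for positive systems with linear cost. *Proc. IEEE CDC*.

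Reitblatt, M. et al. (2012). Abstractions for network update. *Proc. ACM SIGCOMM*.

Stilwell, D. J. & Rugh, W. J. (2000). Stability preserving interpolation methods for the synthesis of gain scheduled controllers. *Automatica* 36(5).
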